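\documentclass[a4paper]{amsart}

\usepackage[margin=3cm]{geometry}
\usepackage{palatino}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathcal T}

\title[Iterated quadratic cuts and intrinsic dimension]{Iterated Optimal Cuts
under Quadratic Loss:\\ Boundary Mass, Assouad Dimension, and Sharp Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
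\raggedbottom

\begin{abstract}
We study the $k$-regime representation obtained by repeating the optimal
quadratic two-regime cut, each time in a cell of largest error or of largest
gain.  This is bisecting $k$-means with exact two-means steps.  The law is
arbitrary, except that it lives on a set of diameter at most one in $\R^d$
whose part in any ball of radius $R$ can be covered by $A(R/r)^s$ sets of
diameter $r\leq R$.  For every $\theta>0$ we bound the error by
$Ck^{-2/s+\theta}$, with $C$ depending on $d,A,s,\theta$.  For bounded
densities on compact submanifolds, the greedy procedure therefore has the same
error exponent as the best $k$-point quantizer.  With a constant independent of
$d$ we prove the bound $Ck^{-1/s+\theta}$.  Examples in dimension
$\log_2k+O(1)$ show that no exponent larger than $1/s$ gives such a bound for
all $A$.  The dimension-free estimate rests on an inequality for the mass near
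an optimal cut.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

A standard way of describing a law by many levels is to divide it into two
regimes and then to divide these regimes again.  In source coding the method is
called greedy tree-structured vector quantization
\cite{makhoul,riskin-gray}, and in clustering it is called bisecting $k$-means
\cite{steinbach}.  Its partitions are nested and easy to search.  On the other
hand, a cut is never revised, and it is not clear how much accuracy is lost
after many steps.

A single step was analyzed by Nistor and Popescu \cite{nistor-popescu}.  Here we
study its iteration.  Let $X$ be a random vector in $\R^d$.  Starting from
$\mathcal P_1=\{\R^d\}$, we obtain $\mathcal P_{k+1}$ by applying an optimal
quadratic cut to one cell of $\mathcal P_k$.  This cell is one with the largest
error, or one whose cut removes the most error.  We want to estimate
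\begin{equation}\label{eq:objective}
 D_k:=\E\bigl|X-\E[X\mid\mathcal P_k]\bigr|^2 .
\end{equation}
The law may have atoms and may be singular.  We assume only that it is carried
by a bounded set which is $s$-dimensional at all scales in the sense of Assouad
\cite{assouad}; see Definition~\ref{def:homogeneous}.  The best $k$-point
quantizer then has error $O(k^{-2/s})$.

We determine the worst-case exponent of $D_k$ in two settings.  For fixed $d$,
Theorem~\ref{thm:fixed} gives
\[
 D_k\leq k^{-2/s+o(1)},
\]
so the greedy procedure loses nothing in the exponent.  Uniformly in $d$,
Theorem~\ref{thm:free} gives
\[
 D_k\leq k^{-1/s+o(1)},
\]
and by Theorem~\ref{thm:lower} this is the best exponent which depends on $s$
alone.  Thus a large ambient space can double the effective dimension of the
problem, and it cannot do more.

The point of departure for the second bound is the atom correction of
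\cite[Theorem~4.2]{nistor-popescu}.  There, a central cut on the line can be
optimal only if each neighboring atom has mass at most proportional to its
distance from the cut.  We prove an inequality of this type for every optimal
cut in every dimension.  The argument is the exchange test of Hartigan
\cite{hartigan,telgarsky-vattani}, applied to a set instead of a point.  The
examples for the lower bound nearly saturate this inequality at many scales.
The first bound has a different source.  A cell is either thick, and then it
can be counted by packing, or it is close to an affine subspace, and then its
subdivision behaves for a while as in a smaller dimension.

The closest earlier results concern adaptation to intrinsic dimension.
Dasgupta and Freund \cite{dasgupta-freund} obtained the error $k^{-1/O(s)}$ for
random projection trees, where $s$ is a local covariance dimension.  Verma,
Kpotufe and Dasgupta \cite[Propositions~4 and~5]{verma} proved a corresponding
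estimate for a two-means tree.  They assume low covariance dimension in the
cells, they add spherical cuts to remove outliers, and their exponent contains
an unspecified constant.  These arguments show that each level removes a fixed
fraction of the error.  Under our hypothesis no such fraction depends on $s$
alone: the $A$ vertices of a regular simplex satisfy the covering condition for
every $s$, and any cut of the uniform law on them removes the fraction
$1/(A-1)$.

Termination and vanishing error for greedy growing were studied in
\cite{nobel-olshen,nobel}, and rates on the line in terms of the depth appear
in \cite{zhang-luo}.  Rates are also known when the tree is supplied in advance
\cite{cecini}, and when centers are added greedily with all points reassigned
after each step \cite{luschgy-pagès}.  In our problem the shapes of the cells
are produced by the law, and they can degenerate.

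The paper is organized as follows.  Section~\ref{sec:tree} reduces the problem
to counting cuts of large gain.  Section~\ref{sec:thin} contains the induction
on dimension, and Section~\ref{sec:fixed} deduces the exponent $2/s$.  The
boundary inequality is proved in Section~\ref{sec:boundary} and is used in
Section~\ref{sec:free} to obtain the exponent $1/s$.  The matching examples are
built in Section~\ref{sec:examples}.  A short conclusion lists what remains
open.

\part{Iterated cuts in a fixed ambient dimension}

\section{The tree of optimal cuts}\label{sec:tree}

This section fixes the notation and compares the error of a cell with the gain
of its best cut.  None of its constants depends on $d$.

\begin{definition}[Homogeneous set]\label{def:homogeneous}
Let $A\geq1$ and $s>0$.  A set $E\subset\R^d$ is $(A,s)$-homogeneous if, for all
$z\in\R^d$ and $0<r\leq R$, the set $E\cap B(z,R)$ can be covered by at most
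$A(R/r)^s$ sets of diameter at most $r$.
\end{definition}

Balls are closed.  The Assouad dimension of $E$ is the infimum of the $s$ for
which some $A$ works.  In Sections~\ref{sec:tree}--\ref{sec:free}, the law
$\mu$ of $X$ is carried by an $(A,s)$-homogeneous Borel set $E$ of diameter at
most one.  Unless stated otherwise, $\lesssim$ denotes an inequality up to a
factor depending only on $A$ and $s$.

For a Borel set $C$ of positive mass put
\[
 m(C):=\mu(C),\qquad c(C):=\frac1{m(C)}\int_Cx\,d\mu,\qquad
 V(C):=\int_C|x-c(C)|^2\,d\mu .
\]
Divide $C$ into parts $C_-,C_+$ with positive masses $m_-,m_+$ and centroids
$a,b$.  With $w:=m_-m_+/m(C)$ and $\delta:=|a-b|$, the gain of this partition is
\begin{equation}\label{eq:gain}
 V(C)-V(C_-)-V(C_+)=m_-|a-c(C)|^2+m_+|b-c(C)|^2=w\delta^2 .
\end{equation}
Let $g(C)$ be the largest gain, with $g(C):=0$ when $V(C)=0$.  All centroids
lie in the closed convex hull of $E$, so $\delta\leq1$ and
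$g(C)\leq V(C)\leq m(C)$.

If $V(C)>0$, the largest gain is attained, and an optimal partition agrees up
to a null set with the partition by the perpendicular bisector $H$ of its
centroids.  See \cite[Section~4]{graf-luschgy}, and compare
\cite[Proposition~7.1]{nistor-popescu}.  We assign $H$ itself to $C_-$.
Starting from $\R^d$ and cutting every cell with $V>0$ in this way, we obtain a
binary tree whose nodes are convex sets.  Ties are broken arbitrarily.  The
symbols $a,b,w,\delta,H$ will refer to the cut of the node under discussion.

The partition $\mathcal P_{k+1}$ arises by cutting a cell of $\mathcal P_k$
which maximizes $V$, or one which maximizes $g$.  All our results hold for both
rules.  We have $D_k=\sum_{C\in\mathcal P_k}V(C)$.  If this sum vanishes, the
procedure stops and all later errors are zero.

Throughout, $\eps\in(0,1)$ is a threshold and
\[
 \ell:=2+\log(1/\eps).
\]

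\begin{lemma}[Mass of a shell]\label{lem:shell}
Let $T$ be a Borel set and $c\in\R^d$.  Suppose that $m(S)|c(S)-c|^2\leq G$ for
every Borel $S\subset T$ of positive mass.  Then
\[
 \mu\{x\in T:t<|x-c|\leq2t\}\lesssim G/t^2\qquad(t>0).
\]
In particular, every node satisfies
\begin{equation}\label{eq:error-gain}
 V(C)\lesssim\eps+\ell g(C).
\end{equation}
\end{lemma}

\begin{proof}
Partition the part of $E\cap T$ in the shell into at most $4^sA$ Borel sets of
diameter at most $t/2$.  The centroid of such a set is at distance at least
$t/2$ from $c$, so its mass is at most $4G/t^2$.

By \eqref{eq:gain}, the hypothesis holds for $T=C$, $c=c(C)$ and $G=g(C)$.  The
points within $\sqrt\eps$ of $c$ contribute at most $\eps$ to $V(C)$.  The
others lie in $O(\ell)$ dyadic shells, each contributing $\lesssim g(C)$.
\end{proof}

For a node $C$ and $\gamma>0$, let $n(C,\gamma)$ be the number of nodes
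$C'\subset C$ such that every node from $C$ to $C'$, ends included, has gain
larger than $\gamma$.  Summing \eqref{eq:gain} gives
\begin{equation}\label{eq:crude}
 n(C,\gamma)\leq V(C)/\gamma .
\end{equation}
We write $\T_\eps$ for the set of nodes counted by $N(\eps):=n(\R^d,\eps)$.
The next reduction is customary in adaptive approximation
\cite{birman-solomyak}.

\begin{lemma}[From counts to errors]\label{lem:count}
Suppose that $N(\eps)+1\leq C_1\eps^{-\beta}$ for all $\eps\in(0,1)$, where
$\beta>0$.  Then
\[
 D_k\leq C_2k^{1-1/\beta}\log(2k)\qquad(k\geq1),
\]
where $C_2$ depends only on $A,s,C_1,\beta$.
\end{lemma}

\begin{proof}
Since $D_k\leq1$, we may assume $k>C_1$.  Put $\eps=(C_1/k)^{1/\beta}$.  Let $j$
be the first index for which the cell selected in $\mathcal P_j$ has gain at
most $\eps$.  The cells selected earlier belong to $\T_\eps$, so
$j\leq N(\eps)+1\leq k$.  Under either rule, \eqref{eq:error-gain} shows that
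every cell of $\mathcal P_j$ has $V\lesssim\ell\eps$.  Hence
$D_k\leq D_j\lesssim k\ell\eps$.
\end{proof}

\section{Thin cells and thick cells}\label{sec:thin}

We now count the cuts made inside a node while the gain falls by a factor $K$.
In this section the implicit constants may also depend on $d$.  Put
\[
 \alpha:=\frac{s}{s+2}.
\]
A node can contain a little mass very far from its centroid.  We therefore
allow the deviation from a subspace to grow with the distance.

\begin{definition}[Flat node]\label{def:flat}
For a node $C$ and $\gamma>0$ let
\[
 \omega_{C,\gamma}(x):=\sqrt{\gamma/m(C)}+|x-c(C)|.
\]
The pair $(C,\gamma)$ is $(j,K)$-flat if there is an affine subspace $F$ of
dimension at most $j$ such that
\[
 \dist(x,F)\leq K^{-2}\omega_{C,\gamma}(x)\qquad(x\in E\cap C).
\]
\end{definition}

\begin{proposition}[Counting inside a flat node]\label{prop:flat}
For $0\leq j\leq d$ and $\theta>0$ there is $p=p(j,\theta,d,A,s)$ with the
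following property.  If
\[
 K\geq\ell^p,\qquad K\eps\leq\gamma\leq1,\qquad g(C_0)\leq\gamma,
\]
and $(C_0,\gamma)$ is $(j,K)$-flat, then
$n(C_0,\gamma/K)\leq K^{\alpha+\theta}$.
\end{proposition}

The proof alternates between transversality and concentration near a subspace,
in the spirit of the broad and narrow cases of \cite{bourgain-guth}.

\begin{proof}
We may assume $g(C_0)>\gamma/K\geq\eps$.  Write $\omega=\omega_{C_0,\gamma}$,
let $F$ be as in Definition~\ref{def:flat}, and let $F_0$ be the parallel linear
space.  By \eqref{eq:error-gain},
\begin{equation}\label{eq:weight}
 \int_{C_0}\omega^2\,d\mu\leq2\gamma+2V(C_0)\lesssim\ell\gamma .
\end{equation}
Jensen's inequality then gives, for every node $C\subset C_0$,
\begin{equation}\label{eq:centroid}
 \omega(c(C))\lesssim\sqrt{\ell\gamma/m(C)},\qquad
 \dist(c(C),F)\lesssim K^{-2}\sqrt{\ell\gamma/m(C)} .
\end{equation}
Consider a cut inside $C_0$ with $w\delta^2>\gamma/K$.  Both its parts have mass
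at least $w$, so its unit normal $u=(b-a)/\delta$ satisfies
\begin{equation}\label{eq:normal}
 \dist(u,F_0)\lesssim K^{-2}\sqrt{\frac{\ell\gamma}{w\delta^2}}
 \leq\zeta:=K^{-3/2}\sqrt\ell .
\end{equation}
If $j=0$ and $p$ is large, this is impossible for the cut of $C_0$ itself.  This
settles the case $j=0$.

Let $j\geq1$ and assume the result for $j-1$.  Fix an integer
$q\geq\max\{2d,\,3(2d^2+2)/\theta\}$, and put
\[
 L:=K^{1/q},\qquad\gamma_i:=\gamma L^{-i}\quad(0\leq i\leq q).
\]
Since $L\geq\ell^{p/q}$ and $\ell\geq2$, a large $p$ makes $L$ exceed any fixed
multiple of any fixed power of $\ell$.  Let $\mathcal F_i$ consist of the first
nodes with gain at most $\gamma_i$ on the branches starting at $C_0$.  These
nodes partition $C_0$, and
\[
 |\mathcal F_i|=n(C_0,\gamma_i)+1,\qquad\mathcal F_0=\{C_0\}.
\]
Fix $i<q$.  A node $C\in\mathcal F_i$ with $g(C)>\gamma_{i+1}$ is called
\emph{thin} if $(C,\gamma_i)$ is $(j-1,L)$-flat, and \emph{thick} otherwise.
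For a thin node, the induction hypothesis gives
\begin{equation}\label{eq:thin}
 n(C,\gamma_{i+1})\leq L^{\alpha+\theta/3}.
\end{equation}

\emph{A thick node contains a point far from the earlier cuts.}
Let $C$ be thick, $c=c(C)$ and $\sigma=\sigma(C):=\sqrt{\gamma_i/m(C)}$.  We can
choose $x_1,\ldots,x_j\in E\cap C$ successively so that
\[
 \dist\bigl(x_\nu,\operatorname{aff}(c,x_1,\ldots,x_{\nu-1})\bigr)
 >L^{-2}(\sigma+|x_\nu-c|).
\]
The vectors $v_\nu:=(x_\nu-c)/(\sigma+|x_\nu-c|)$ have norm at most one, and
\begin{equation}\label{eq:volume}
 |v_1\wedge\cdots\wedge v_j|\geq L^{-2d}\geq K^{-1}.
\end{equation}
By \eqref{eq:centroid},
$\omega(x_\nu)\lesssim\sqrt{\ell K}\,\sigma+|x_\nu-c|$ and
$\dist(c,F)\lesssim\zeta\sigma$.  The flatness of $C_0$ therefore gives
$\dist(v_\nu,F_0)\lesssim\zeta$.

Let $H$, with unit normal $u$, be the cut of a proper ancestor of $C$ contained
in $C_0$.  Its gain exceeds $\gamma_i$, so \eqref{eq:normal} applies.  The $j+1$
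vectors $u,v_1,\ldots,v_j$ are within $O(\zeta)$ of a space of dimension at most
$j$, whence $|u\wedge v_1\wedge\cdots\wedge v_j|\lesssim\zeta$.  By
\eqref{eq:volume}, the distance from $u$ to the span of the $v_\nu$ is
$O(\sqrt{\ell/K})$, which is at most $1/2$ for large $p$.  On this span the map
$y\mapsto(\langle y,v_\nu\rangle)_\nu$ has norm at most $\sqrt d$ and
determinant at least $L^{-2d}$ in absolute value.  Applying it to the
projection of $u$, we find
\[
 \max_\nu|\langle u,v_\nu\rangle|\gtrsim L^{-2d}.
\]
The points $c,c+\sigma v_1,\ldots,c+\sigma v_j$ lie in the closure of $C$, where
$\dist(\cdot,H)$ is affine and nonnegative.  Their barycenter $z(C)$ thus
satisfies $|z(C)-c|\leq\sigma$ and $\dist(z(C),H)\gtrsim L^{-2d}\sigma$.  Two
different nodes of $\mathcal F_i$ are separated by the cut of their last common
ancestor.  For thick nodes $C\neq C'$ we conclude that
\begin{equation}\label{eq:separated}
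 |z(C)-z(C')|\gtrsim L^{-2d}\sigma(C).
\end{equation}

\emph{There are few thick nodes.}
A thick node has $\eps<m(C)\leq1$, so both $\sigma(C)$ and $\omega(c(C))$ lie
between $\eps^{1/2}$ and $2\eps^{-1/2}$.  Divide the thick nodes into
$O(\ell^2)$ classes of the form
\[
 \sigma_0\leq\sigma(C)<2\sigma_0,\qquad t\leq\omega(c(C))<2t .
\]
We estimate the size $n_0$ of a class in two ways.  Each member has mass at
least $\gamma_i/(4\sigma_0^2)$, so \eqref{eq:weight} and Jensen's inequality give
\begin{equation}\label{eq:by-mass}
 n_0\lesssim\ell L^i(\sigma_0/t)^2 .
\end{equation}
Next, $V(C)/m(C)\lesssim\ell\sigma_0^2$ by \eqref{eq:error-gain}.  Hence $c(C)$
and $z(C)$ are within $O(\sqrt\ell\sigma_0)$ of a point of $E$, and this point
is within $O(t+\sqrt\ell\sigma_0)$ of $c(C_0)$.  By homogeneity, the points
$z(C)$ are covered by $O((1+t/\sigma_0)^s)$ balls of radius
$O(\sqrt\ell\sigma_0)$.  Comparing volumes in each ball and using
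\eqref{eq:separated}, we obtain
\begin{equation}\label{eq:by-packing}
 n_0\lesssim(1+t/\sigma_0)^s\bigl(\sqrt\ell\,L^{2d}\bigr)^d .
\end{equation}
Use \eqref{eq:by-packing} when $t/\sigma_0\leq L^{i/(s+2)}$, and
\eqref{eq:by-mass} otherwise.  Summing over the classes shows that the number
of thick nodes is $\lesssim\ell^{d+3}L^{i\alpha+2d^2}$.

\emph{The recursion.}
By \eqref{eq:error-gain} and \eqref{eq:crude}, a thick node has
$n(C,\gamma_{i+1})\lesssim\ell L$.  Together with \eqref{eq:thin}, this gives for
large $p$
\[
 |\mathcal F_{i+1}|=\sum_{C\in\mathcal F_i}\bigl(n(C,\gamma_{i+1})+1\bigr)
 \leq2L^{\alpha+\theta/3}|\mathcal F_i|+L^{i\alpha+2d^2+2}.
\]
After $q$ steps,
\[
 |\mathcal F_q|\leq(q+1)2^qK^{\alpha+\theta/3}L^{2d^2+2}
 \leq(q+1)2^qK^{\alpha+2\theta/3}.
\]
Since $K\geq2^p$, the last expression is at most $K^{\alpha+\theta}$ for large
$p$.
\end{proof}

\section{The exponent in a fixed dimension}\label{sec:fixed}

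For $j=d$ the flatness condition is empty.  This gives the first main result.

\begin{theorem}[Adaptation to intrinsic dimension]\label{thm:fixed}
Let $\mu$ be any probability measure carried by an $(A,s)$-homogeneous Borel
subset of $\R^d$ of diameter at most one.  For every $\theta>0$,
\[
 D_k\leq C(d,A,s,\theta)\,k^{-2/s+\theta}\qquad(k\geq1).
\]
\end{theorem}

\begin{proof}
Let $\theta'>0$.  Apply Proposition~\ref{prop:flat} to the root, with $j=d$,
$\gamma=1$ and $K=1/\eps$.  For small $\eps$ we have $K\geq\ell^p$, and hence
$N(\eps)\leq\eps^{-\alpha-\theta'}$.  For the other values of $\eps$ use
\eqref{eq:crude}.  Lemma~\ref{lem:count} now applies with
$\beta=\alpha+\theta'$.  Since $1-1/\alpha=-2/s$, it remains to take $\theta'$
small.
\end{proof}

Let $D_k^*$ denote the least value of $\E\dist(X,\Gamma)^2$ over sets $\Gamma$
of at most $k$ points.

\begin{corollary}[Comparison with optimal quantization]\label{cor:regular}
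Suppose in addition that $\mu(B(z,r))\leq A'r^s$ for all $z$ and $r$.  Then
\[
 \lim_{k\to\infty}\frac{\log D_k}{\log k}
 =\lim_{k\to\infty}\frac{\log D_k^*}{\log k}=-\frac2s .
\]
\end{corollary}

\begin{proof}
Any $k$ balls of radius $(2A'k)^{-1/s}$ miss at least half of the mass.  Thus
$\frac12(2A'k)^{-2/s}\leq D_k^*\leq D_k$.
\end{proof}

After a dilation, the corollary applies to every bounded density on a compact
$s$-dimensional $C^1$ submanifold of $\R^d$.  It also applies to normalized
Hausdorff measure on a self-similar set of dimension $s>0$ which satisfies the
open set condition \cite{hutchinson}.

\begin{remark}[Approximate cuts]\label{rem:approximate}
So far, optimality has been used only for \eqref{eq:error-gain} and for the
orthogonality of $H$ to $b-a$.  Suppose that every cut is made by a hyperplane
orthogonal to $b-a$ and achieves at least the fraction $1/\Lambda$ of the
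largest gain.  If $g$ denotes the gain achieved, the same proof gives
Theorem~\ref{thm:fixed} with a constant depending also on $\Lambda$.  For a
finite law, Lloyd's iteration started from the best coordinate threshold
produces such a cut with $\Lambda=d$.  Indeed, the gain is the sum of the gains
of the $d$ coordinates, and on the line a threshold is optimal.
\end{remark}

\part{Bounds independent of the ambient dimension}

Both the packing estimate and the length of the induction in
Section~\ref{sec:thin} depend on $d$.  To remove this dependence we use the
optimality of the cuts more fully.  We first prove the upper bound and then
show that its loss in the exponent does occur.

\section{The mass near an optimal cut}\label{sec:boundary}

The following inequality extends the necessary part of the atom correction in
\cite[Theorem~4.2]{nistor-popescu}, up to a constant.  It also records the
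position of the mass along the hyperplane.  Its proof uses no assumption on the
support.

\begin{proposition}[Boundary inequality]\label{prop:boundary}
Let $C$ be a node with $V(C)>0$, and let $0\leq\rho\leq\delta/16$.  Let $S$ be a
Borel subset of $C_-$ or of $C_+$, of positive mass, whose points are within
$\rho$ of $H$.  Then
\begin{equation}\label{eq:boundary}
 m(S)\max\{\delta,|c(S)-c(C)|\}^2\leq64\,w\delta\rho .
\end{equation}
\end{proposition}

\begin{proof}
By symmetry let $S\subset C_-$.  Put $\sigma=m(S)$ and $z=c(S)$.  Since $a$ is at
distance $\delta/2>\rho$ from $H$, we have $\sigma<m_-$.  By \eqref{eq:gain},
moving $S$ to the other side changes the total error by
\[
 \frac{\sigma m_+}{m_++\sigma}|z-b|^2-\frac{\sigma m_-}{m_--\sigma}|z-a|^2 .
\]
This change is nonnegative, which means that
\[
 \frac{\sigma|z-b|^2}{m_++\sigma}+\frac{\sigma|z-a|^2}{m_--\sigma}
 \leq|z-b|^2-|z-a|^2=2\delta\dist(z,H)\leq2\delta\rho .
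\]
As $|z-b|\geq\delta/2$, the first term gives $\sigma/(m_++\sigma)\leq1/2$, so
$\sigma\leq m_+$.  Using $|z-b|\geq|z-a|$ and $1/w=1/m_-+1/m_+$, we get
$\sigma|z-a|^2\leq4w\delta\rho$.  Finally $|z-a|\geq\delta/3$, and therefore
\[
 \max\{\delta,|z-c(C)|\}\leq|z-a|+\delta\leq4|z-a|.\qedhere
\]
\end{proof}

\begin{corollary}[Mass and first moment of a slab]\label{cor:slab}
Let $C^\rho:=\{x\in C:\dist(x,H)\leq\rho\}$.  Then
\begin{equation}\label{eq:slab-mass}
 \mu(C^\rho)\leq128\,w\rho/\delta\qquad(\rho\leq\delta/16).
\end{equation}
If $g(C)>\eps$, then for every $\rho>0$
\begin{equation}\label{eq:slab-moment}
 \int_{C^\rho}|x-c(C)|\,d\mu\lesssim\sqrt\ell\,\rho\,m(C).
\end{equation}
\end{corollary}

\begin{proof}
Apply \eqref{eq:boundary} to the two halves of the slab to obtain
\eqref{eq:slab-mass}.  If $\rho>\delta/16$, the integral in
\eqref{eq:slab-moment} is at most
$\sqrt{m(C)V(C)}\lesssim\sqrt\ell\,\delta\,m(C)$ by \eqref{eq:error-gain}, which
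suffices.

Let $\rho\leq\delta/16$.  The points within $\delta$ of $c(C)$ contribute at most
$128w\rho$.  Lemma~\ref{lem:shell} applies to each half of the slab with
$G=64w\delta\rho$.  Hence the shell $t<|x-c(C)|\leq2t$ contributes
$\lesssim w\delta\rho/t$.  Now sum over $t=\delta,2\delta,4\delta,\ldots$.
\end{proof}

\section{The dimension-free exponent}\label{sec:free}

We will send reference points down the tree and account for the mass which is
separated from them.  This bookkeeping is familiar from explainable clustering
\cite{explainable}.  In our case the tree does not know the reference points,
and the separated mass is controlled by Corollary~\ref{cor:slab}.

By \eqref{eq:error-gain}, the cut of a node in $\T_\eps$ removes a fraction
$\gtrsim1/\ell$ of its error.  All these nodes have $\eps<V\leq1$.  Consequently
there is an integer
\[
 1\leq h\lesssim\ell^2
\]
such that every branch contains at most $h$ nodes of $\T_\eps$.

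\begin{lemma}[Nodes close to a few points]\label{lem:few}
Let $\theta>0$, and let $\eps$ be small in terms of $A,s,\theta$.  Suppose that
$C_0\in\T_\eps$ and that
\[
 \int_{C_0}\dist(x,\Gamma)\,d\mu\leq\eps^{1+2\theta}
\]
for a nonempty set $\Gamma\subset\R^d$ of at most $h$ points.  Then
$n(C_0,\eps)\leq(2h^2)^{1+2/\theta}$.
\end{lemma}

\begin{proof}
Start every point of $\Gamma$ at the node $C_0$, whether or not it belongs to
this set.  At each cut, move it to the child on its side of the hyperplane.  At
most $h^2$ nodes of $\T_\eps$ are visited.  Hence at most $2h^2$ nodes of
$\T_\eps$ inside $C_0$ are unvisited and have a visited parent.  Let $U$ be one
of them.

A point $x\in U$ parts from its nearest point of $\Gamma$ at some node $C$ with
$U\subsetneq C\subset C_0$.  There we have $\dist(x,H)\leq\dist(x,\Gamma)$.  Apply
\eqref{eq:slab-mass} with $\rho=\eps^\theta\delta$, together with Markov's
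inequality.  Since $\eps<w\delta^2\leq w\delta$, we obtain
\[
 \mu\{x\in C:\dist(x,H)\leq\dist(x,\Gamma)\}
 \leq128\eps^\theta w+\frac{\eps^{1+\theta}}{\delta}\leq129\eps^\theta w .
\]
There are at most $h$ choices of $C$.  For small $\eps$ it follows that
\[
 m(U)\leq129h\eps^\theta m(C_0)\leq\eps^{\theta/2}m(C_0).
\]

Each $U$ satisfies the hypothesis with the same $\Gamma$, so we may start again
from $U$.  Round $i\geq0$ has at most $(2h^2)^i$ starting nodes, each of mass at
most $\eps^{i\theta/2}$.  Nodes of $\T_\eps$ have mass larger than $\eps$, so only
rounds with $i<2/\theta$ occur.  The total number of visited nodes is at most
$h^2\sum_{0\leq i<2/\theta}(2h^2)^i\leq(2h^2)^{1+2/\theta}$.
\end{proof}

\begin{theorem}[Dimension-free bound]\label{thm:free}
Let $\mu$ be any probability measure carried by an $(A,s)$-homogeneous Borel
subset of $\R^d$ of diameter at most one, and let all cuts be optimal.  For
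every $\theta>0$,
\[
 D_k\leq C(A,s,\theta)\,k^{-1/s+\theta}\qquad(k\geq1).
\]
The constant does not depend on $d$.
\end{theorem}

\begin{proof}
Fix $\theta'>0$, let $\eps$ be small, and put $\rho=\eps^{1/(s+1)}$.  Choose
$\Gamma\subset E$ with $|\Gamma|\leq A\rho^{-s}$ such that every point of $E$ is
within $\rho$ of $\Gamma$.  At most $h|\Gamma|$ nodes of $\T_\eps$ meet $\Gamma$,
and the root is one of them unless $\T_\eps$ is empty.  Let $\mathcal U$ be the
family of maximal nodes of $\T_\eps$ which miss $\Gamma$.  These nodes are
disjoint, and $|\mathcal U|\leq2h|\Gamma|$.

For $U\in\mathcal U$ let $\Gamma_U$ be the set of centroids of its proper
ancestors.  Thus $1\leq|\Gamma_U|\leq h$.  A point $x\in E\cap U$ was separated
from its nearest point of $\Gamma$ by the cut of some proper ancestor $C$.  Then
$x\in C^\rho$ and $\dist(x,\Gamma_U)\leq|x-c(C)|$.  Since
$\sum_{C\in\T_\eps}m(C)\leq h$, the estimate \eqref{eq:slab-moment} gives
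\begin{equation}\label{eq:recenter}
 \sum_{U\in\mathcal U}\int_U\dist(x,\Gamma_U)\,d\mu
 \leq\sum_{C\in\T_\eps}\int_{C^\rho}|x-c(C)|\,d\mu
 \lesssim h\sqrt\ell\,\rho .
\end{equation}

Let $N_1$ be the number of nodes $C\in\T_\eps$ which lie in some $U\in\mathcal U$
and satisfy
\[
 \int_C\dist(x,\Gamma_U)\,d\mu>\eps^{1+2\theta'}.
\]
Every point belongs to at most $h$ of them.  Hence \eqref{eq:recenter} implies
\[
 N_1\lesssim h^2\sqrt\ell\,\rho\,\eps^{-1-2\theta'}.
\]
Among the other nodes of $\T_\eps$ which miss $\Gamma$, at most
$|\mathcal U|+2N_1$ are maximal.  Lemma~\ref{lem:few} applies to each of these,
with the corresponding set $\Gamma_U$.  Therefore
\[
 N(\eps)\leq h|\Gamma|+N_1+\bigl(|\mathcal U|+2N_1\bigr)(2h^2)^{1+2/\theta'} .
\]
We have $\rho^{-s}=\rho/\eps=\eps^{-s/(s+1)}$ and $h\lesssim\ell^2$.  It follows
that
\[
 N(\eps)+1\leq C(A,s,\theta')\,\eps^{-s/(s+1)-3\theta'},
\]
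and \eqref{eq:crude} extends this to all $\eps\in(0,1)$.  Since
$1-(s+1)/s=-1/s$, Lemma~\ref{lem:count} completes the proof when $\theta'$ is
small.
\end{proof}

\section{Examples in which the dimension is doubled}\label{sec:examples}

Proposition~\ref{prop:boundary} leaves room for a cluster of relative mass
$\eta$ to be divided by an optimal cut when its relative width is somewhat
larger than $\eta$.  We will build a sequence of lighter and lighter clusters,
each divided by all the cuts which resolve the heavier ones.  First we need a
criterion which identifies an optimal cut exactly.

\begin{lemma}[Optimality of a sign cut]\label{lem:sign}
Let $X=(\xi R,Y)$ be finitely supported, where $\xi$ is a uniform random sign
independent of $(R,Y)$, $R>0$, $\E R=1$ and $\E Y=0$.  Let $\eta\geq0$ and
$0<\kappa\leq1$.  Assume that $\E R^2\leq1+\eta$, that the covariance of $Y$ has
operator norm at most $1-\kappa$, and that
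\begin{equation}\label{eq:sign-condition}
 \E\Bigl[\frac{1+|Y|^2}{R}\1_S\Bigr]<\frac12
 \qquad\text{whenever }\Pp(S)\leq\frac{6\eta}{\kappa}.
\end{equation}
Then the partition according to $\xi$ is the only optimal cut.
\end{lemma}

\begin{proof}
Describe an optimal partition by a nonconstant sign $f=f(X)$, and put
$\varphi=(f-\E f)/\sqrt{1-(\E f)^2}$.  Its gain is $|\E\varphi X|^2$.  This is at
least one, which is the gain of $\xi$.

Let $\psi=\xi R/\|R\|_2$ and $\tau=\E\varphi\psi$.  Changing the sign of $f$ if
needed, assume $\tau\geq0$.  The coordinates of $Y$ are orthogonal to $\psi$, so
\[
 1\leq|\E\varphi X|^2\leq(1+\eta)\tau^2+(1-\kappa)(1-\tau^2).
\]
Hence $1-\tau^2\leq\eta/\kappa$ and $\|\varphi-\psi\|_2^2\leq2\eta/\kappa$.  Also
$\|\psi-\xi\|_2^2=2-2/\|R\|_2\leq\eta$.  On $S:=\{f\neq\xi\}$ we have
$|\varphi-\xi|\geq1$.  Therefore $\Pp(S)\leq6\eta/\kappa$.

Put $e=\E[R\1_S]$.  Then $\E[f\xi R]=1-2e$, and $\tau\geq0$ gives $e\leq1/2$.
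Substituting $f=\xi-2\xi\1_S$ in $|\E fX|^2\geq1-(\E f)^2$ and using the
Cauchy--Schwarz inequality, we find
\[
 e(1-e)\leq\bigl(\E[\xi\1_S]\bigr)^2+\bigl|\E[\xi Y\1_S]\bigr|^2
 \leq e\,\E\Bigl[\frac{1+|Y|^2}{R}\1_S\Bigr].
\]
By \eqref{eq:sign-condition} this forces $e=0$, that is, $f=\xi$.
\end{proof}

\begin{theorem}[Sharpness of the exponent $1/s$]\label{thm:lower}
For all $s,\theta>0$ there are positive constants $A,c_0,d_0$ with the following
property.  For every $k\geq1$ there is a law on a finite $(A,s)$-homogeneous set
of diameter at most one, in dimension $d\leq\log_2k+d_0$, such that
\[
 D_k\geq c_0k^{-1/s-\theta}.
\]
The bound holds for every partition into $k$ nodes of the tree of optimal cuts,
whatever the order in which the cells are selected.
\end{theorem}

\begin{proof}
Let $Q$ be an integer, large in terms of $s$ and $\theta$, and put
\[
 t:=2^{-Q/s}\leq\frac12,\qquad M:=\frac{20Q^2}{t},\qquad
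 \lambda_r:=2-\frac rQ .
\]
Let $n$ be the least integer with $2^{Q(n-1)}\geq2k$.  We work in dimension
$d=Qn\leq\log_2k+2Q+1$.  The coordinates are indexed by pairs $(i,r)$ in
lexicographic order, where $1\leq i\leq n$ is the block and $1\leq r\leq Q$.

For $1\leq j\leq n$ let $Z_j$ be the set of the $2^{Qj}$ vectors with
\[
 x_{(i,r)}=\pm\lambda_rt^{j-i}\quad(i\leq j),\qquad x_{(i,r)}=0\quad(i>j).
\]
Put $E_j:=20^{-j}Q^{-1/2}Z_j$ and $E:=\bigcup_jE_j$.  The law $\mu$ is uniform on
each $E_j$, and $\mu(E_j)$ is proportional to $M^{-j}$.  We have
\begin{equation}\label{eq:shells}
 20^{-j}\leq|x|\leq\tfrac52\,20^{-j}\qquad(x\in E_j),
\end{equation}
so $E$ has diameter at most one.

\emph{Homogeneity.}
Suppose that two points of $Z_j$ differ in block $j-l$ and agree in all later
blocks.  Their distance lies between $2t^l$ and $5\sqrt Q\,t^l$.  Inside a ball
of radius $R$, the signs are thus constant in the blocks with $t^l>R$.  For
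$\rho\leq R$, fixing also the signs in the blocks with
$\rho/(5\sqrt Q)<t^l\leq R$ leaves sets of diameter at most $\rho$.  Their number
is at most $A_0(R/\rho)^s$, where $A_0=2^Q(5\sqrt Q)^s$.  Hence every $E_j$ is
$(A_0,s)$-homogeneous.

By \eqref{eq:shells}, a ball of radius $R$ which meets $E_j$ and some $E_{j'}$
with $j'>j$ satisfies $20^{-j}\leq3R$.  So this inequality holds for all but at
most one of the sets which the ball meets.  The sets with
$5\cdot20^{-j}\leq\rho$ have a union of diameter at most $\rho$.  Any other $E_j$
is covered by $A_0(5\cdot20^{-j}/\rho)^s$ sets of diameter at most $\rho$.  Summing
a geometric series, we see that $E$ is $(A,s)$-homogeneous, with $A$ depending
only on $Q$ and $s$.

\emph{The cuts.}
Say that a node has type $(i,r)$ if its atoms are the points of
$E_i\cup\cdots\cup E_n$ with prescribed signs in all coordinates preceding
$(i,r)$.  The root has type $(1,1)$.  We claim that a node of type $(i,r)$ is cut
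according to the sign of the coordinate $(i,r)$.

Condition on the node and multiply all vectors by $20^i\sqrt Q$.  Their norms
are then at most $\frac52\sqrt Q$.  Let $J\geq i$ be the index of the set $E_J$
containing the random point, so that $\Pp(J\geq i+l)\leq M^{-l}$.  The coordinate
$(i,r)$ equals $\xi R$, where
\[
 R=\lambda_r(t/20)^{J-i}
\]
and $\xi$ is a uniform sign independent of $J$ and of the vector $Y$ of the
other coordinates.  We have $\lambda_r(1-1/M)\leq\E R\leq\lambda_r$ and
$\E R^2\leq(1+2/M)(\E R)^2$.

Given $J=i$, the only random coordinates of $Y$ are independent signs
multiplied by $\lambda_{r+1},\ldots,\lambda_Q$.  Taking second moments about
$\E[Y\mid J=i]$, we find that the covariance of $Y$ has norm at most
\[
 \lambda_{r+1}^2+\frac{25Q}{M}\leq\Bigl(1-\frac1{2Q}\Bigr)(\E R)^2
\]
for large $Q$.  Here we used $\lambda_{r+1}/\lambda_r\leq1-1/(2Q)$ and
$Q^2/M\to0$.

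Center $Y$ and divide all vectors by $\E R\in[\frac12,2]$.  The moment
assumptions of Lemma~\ref{lem:sign} now hold with $\eta=2/M$ and $\kappa=1/(2Q)$.
If $\Pp(S)\leq24Q/M$, the expectation in \eqref{eq:sign-condition} is at most an
absolute constant times
\[
 Q\,\Pp(S)+Q\sum_{l\geq1}\Bigl(\frac{20}{Mt}\Bigr)^l
 \leq\frac{24Q^2}{M}+\frac{Q}{Q^2-1}.
\]
This tends to zero as $Q\to\infty$, and the claim follows.

After the cut in the coordinate $(i,Q)$, each child contains a single atom $y$
of $E_i$.  Suppose $i<n$.  This atom carries at least half of the mass of the
child.  By \eqref{eq:shells}, the other atoms lie in $B(0,\varrho)$ with
$\varrho=|y|/8$.  In the next optimal cut, the part containing $y$ has a centroid
of norm at least $7\varrho/2$, while the other centroid lies in $B(0,\varrho)$.
Every point of this ball is strictly closer to the second centroid.  Thus the
cut isolates $y$ and leaves a node of type $(i+1,1)$.

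\emph{The error.}
By induction, the tree contains $2^{Q(n-1)}\geq2k$ disjoint nodes of type
$(n,1)$.  They have equal masses, with sum $\mu(E_n)\geq M^{1-n}/2$, and each
satisfies $V(C)\geq400^{-n}m(C)$.  A partition into $k$ nodes uses $k-1$ cuts.
At least half of the nodes of type $(n,1)$ are therefore contained in its cells.
Since $V$ is superadditive, the error of the partition is at least
\[
 \frac14M^{1-n}400^{-n}=\frac1{1600}\bigl(8000\,Q^2\,2^{Q/s}\bigr)^{1-n}.
\]
For large $Q$ we have $8000Q^2\leq2^{Q\theta}$.  The minimality of $n$ gives
$2^{Q(n-1)}\leq2^{Q+1}k$, and the theorem follows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For laws on bounded $(A,s)$-homogeneous sets, iterated optimal cuts have error
at most $k^{-2/s+o(1)}$ in every fixed ambient dimension.  Uniformly in the
ambient dimension the bound is $k^{-1/s+o(1)}$, and no larger exponent is valid
for all $A$.  The difference comes from light clusters which lie on many
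successive cuts.  The boundary inequality limits how narrow these clusters can
be, and the examples use a new coordinate for each cut which divides them.

We have not determined whether the factors $k^{o(1)}$ can be removed.  The
dimension-free theorem also uses exact two-means cuts, which are NP-hard to
compute when the dimension is part of the input \cite{aloise}.  By
Remark~\ref{rem:approximate}, the result in fixed dimension does not need them.

\end{document}
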